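# What asynchronous summaries remember: a reconstruction threshold in high-dimensional online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods for high-dimensional generalized linear models discard each batch after adding its Hessian and gradient terms to a running summary. We ask whether the discarded records can be read back from that summary. For $N$ records with $p$ Gaussian covariates, they cannot in linear regression. In logistic regression and a broad class of other nonlinear models, the answer changes near $p=N^2$. If $p/N^2\to\infty$, one eigendecomposition recovers almost every record, including its response, up to a symmetry of the loss. For smaller $p$, the summary locates records only within subspaces of dimension about $N^2/p$, and about $N^2/p$ known covariates are needed to complete a record. We prove both the algorithms and the impossibility results for data-dependent expansion points. The bounds match without logarithmic factors when the number of batches is bounded or $N^2/p$ exceeds $\log p$ in order, apart from a mild requirement on the number of known covariates. Otherwise they differ by at most one logarithm.

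## 1 Introduction

A streaming estimator replaces past data by summary statistics. Liu, Li, Yang and Yin (2026) proposed the asynchronous decomposition for this purpose. The loss of each batch is expanded to second order at that batch's own sparse estimate. The coefficients are added to a matrix $\mathrm{Hess}$ and a vector $\mathrm{Inter}$, and the batch is deleted. Their estimator attains the rates available to an analyst who kept the data. We study how much of the data has in fact been kept.

Linear regression is a useful first example. With design $X\in\mathbb R^{N\times p}$ and responses $Y$, the summaries are

$$\mathrm{Hess}=X^\top X,\qquad \mathrm{Inter}=-X^\top Y .$$

They do not change when $(X,Y)$ is replaced by $(OX,OY)$ for an orthogonal matrix $O$. A Gaussian record is therefore mixed with all the others, however large $p$ is. In a nonlinear generalized linear model (GLM), the stored Hessian is $X^\top WX$, with a different weight for each record. We determine how much of the mixing survives these weights.

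### 1.1 Related work and contributions

**Summaries in place of raw data.** Renewable estimation (Luo and Song, 2020; Luo et al., 2023) stores a cumulative Hessian. Liu et al. (2026) and Gao et al. (2026) also retain the historical gradients. These papers study estimation and inference.

Reconstruction from aggregates goes back to Dinur and Nissim (2003). Li et al. (2019) recover binary inputs from the gradients of an approximated logistic model. Their setting uses discreteness, which Gaussian covariates lack.

> **Question 1:** Can continuous records be recovered from the asynchronous summaries alone?

**Eigenvectors under weak mixing.** Separating signals through unequal eigenvalues is an old idea (Cardoso, 1989). Here the relevant matrix is a diagonal matrix plus a perturbation with entries of order $p^{-1/2}$. Even for evenly spaced weights, the Davis–Kahan theorem requires $p\succ N^3$. The relative perturbation bound of Jirak and Wahl (2018, Corollary 1) requires $p\gtrsim N^2\log^2N\log p$.

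The matrix also resembles the Rosenzweig–Porter model. In our scaling, Kravtsov et al. (2015) predicted that its eigenvectors spread over about $N^2/p$ sites. Von Soosten and Warzel (2019) proved this up to arbitrarily small powers of $N$; see also Benigni (2017). Those results take the perturbation to be independent of the diagonal, whereas our weights are fitted to the same data. Moreover, delocalization of eigenvectors does not rule out other reconstruction methods.

> **Question 2:** How finely can any method resolve the records?

**Side information.** Balle et al. (2022) reconstruct a record from a fitted GLM when all the other records are known. Cairney-Leeming et al. (2026) find a sharp transition for such an observer under differential privacy. We consider an observer who knows no complete record.

> **Question 3:** How many covariates of a record must be known before the summary reveals the rest?

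**Main contributions.** Section 2 gives polynomial-time procedures, and Section 3 establishes the following table. Here $b$ is the number of batches, $\ell=\min(b,\log p)$, and $k,m\le N\le p$.

| Task | Achieved if | Impossible if |
|---|---|---|
| Recover the covariate vectors | $p\succ N^2$ (responses too) | $\ell p\prec N^2$ |
| Locate them in $k$-dimensional subspaces | $kp\succ N^2$ | $(k+\ell)p\prec N^2$ |
| Complete them from $m$ known covariates | $mp\succ N^2$ and $m\succ\log N$ | $(m+\ell)p\prec N^2$ |

The last column covers every method that reads the memory to any fixed polynomial precision. We know of no earlier reconstruction threshold for these summaries.

### 1.2 Notation

Limits are taken as $N\to\infty$, and $p,b,s,k,m$ may depend on $N$. We write $a_N\prec a_N'$ if $a_N/a_N'\to0$. The abbreviation w.h.p. means with probability tending to one. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projection onto $E$ is $P_E$. The letters $C$ and $\alpha$ denote large and small positive constants that do not depend on $N$.

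## 2 Methodology

### 2.1 Preliminary

The records $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\in[N]$, arrive in $b$ batches of fixed sizes. Record $i$ belongs to batch $j(i)$, and $X$ has rows $X_i^\top$. Batch $j$ has loss

$$f_j(\beta)=\sum_{i:\,j(i)=j}\{g(X_i^\top\beta)-Y_iX_i^\top\beta\},$$

which is expanded at an estimate $\hat\beta^{(j)}$. Put $\psi(t)=g'(t)-tg''(t)$ and

$$\eta_i=X_i^\top\hat\beta^{(j(i))},\qquad w_i=g''(\eta_i),\qquad c_i=\psi(\eta_i)-Y_i,\qquad W=\operatorname{diag}(w).\tag{1}$$

The summaries of Liu et al. (2026) are

$$\begin{aligned}\mathrm{Hess}&=\sum_j\nabla^2f_j(\hat\beta^{(j)})=X^\top WX,\\ \mathrm{Inter}&=\sum_j\{\nabla f_j(\hat\beta^{(j)})-\nabla^2f_j(\hat\beta^{(j)})\hat\beta^{(j)}\}=X^\top c.\end{aligned}\tag{2}$$

We call $(\mathrm{Hess},\mathrm{Inter},\hat\beta^{(1)},\dots,\hat\beta^{(b)})$ the *state*. A *$\sigma$-reading* of the state adds an independent $\mathcal N(0,\sigma^2)$ error to each entry, symmetrically in $\mathrm{Hess}$. The case $\sigma=0$ is exact access.

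Let $\hat S$, $\hat v$ and $\check\beta$ be the values of $\mathrm{Hess}/p$, $\mathrm{Inter}/\sqrt p$ and $\hat\beta^{(b)}$ obtained from the reading.

For $k\in[N]$, a *$k$-list* is a collection of $\lceil N/k\rceil$ subspaces $E_l\subset\mathbb R^p$, each of dimension at most $k$. Its *coverage* is

$$\mathcal C=\frac1N\sum_{i=1}^N\max_l\frac{\|P_{E_l}X_i\|^2}{\|X_i\|^2}\in[0,1].$$

For $k=1$, coverage near one means that almost every covariate vector is recovered up to scale. Coverage near zero means that almost none is appreciably correlated with any guess.

### 2.2 Revisiting the stored Hessian

The following heuristic explains the scale $N^2/p$; the proofs do not use it. The nonzero eigenvalues of $\mathrm{Hess}/p$ are those of $W^{1/2}XX^\top W^{1/2}/p$. This matrix equals $W$ plus a perturbation with entries of order $p^{-1/2}$.

Any $k$ consecutive weights occupy an interval of length about $k/N$. On the corresponding block, the perturbation has norm about $\sqrt{k/p}$. These records should therefore be mixed when $\sqrt{k/p}>k/N$, that is, when $k<N^2/p$.

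### 2.3 Algorithm implementation

The procedures use $N$ and $g$, but not $\Sigma$, $\beta^*$ or the batch memberships.

**Step 1 (Diagonalize).** Compute the $N$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $\hat S$ and orthonormal eigenvectors $u_1,\dots,u_N$. The *spectral $k$-list* is

$$E_l=\operatorname{span}\{u_a:(l-1)k<a\le\min(lk,N)\}.$$

**Step 2 (Read the records).** For each $a$, choose the sign of $u_a$ to minimize $|g''(\sqrt p\,u_a^\top\check\beta)-\lambda_a|$. Output

$$\hat X_a=\sqrt p\,u_a,\qquad \hat Y_a=\psi(\hat X_a^\top\check\beta)-u_a^\top\hat v .$$

**Step 2′ (Complete a record).** Suppose instead that $X_{i,J}$ is known for a fixed set $J\subset[p]$ of size $m$. Take $k=\lceil\sqrt{m(1+N^2/p)}\,\rceil$ and output $\sqrt p\,\hat u_i$, where

$$\hat u_i\in\arg\min\Big\{\|\sqrt p\,u_J-X_{i,J}\|:\ u\in\bigcup_lE_l,\ \|u\|\le1\Big\}.$$

This requires one convex least-squares problem per subspace.

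## 3 Asymptotic theory

### 3.1 Reconstruction results

**Assumption 1 (Model).** We have $p\ge N$. The records are i.i.d. with $X_i\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[K^{-1},K]$. Given $X_i$, the response follows the canonical GLM with cumulant $g$, fixed dispersion and natural parameter $\zeta_i=X_i^\top\beta^*$. The constants $K$ and $\tau^2=\operatorname{Var}(\zeta_i)>0$ are fixed.

**Assumption 2 (Cumulant).** The fixed function $g$ is real analytic on $\mathbb R$, with $0<g''\le U$ and $|g'''|\le U$.

**Assumption 3 (Expansion points).** We have $\|\beta^*\|_0\le s$ and $bs\log p\prec N$. For some $\rho_N\to0$, w.h.p.,

$$\|\hat\beta^{(j)}\|_0\le s,\qquad\|\hat\beta^{(j)}-\beta^*\|\le\rho_N\qquad\text{for all }j\le b .$$

We call the model *nonlinear* if $g''$ is not constant. Assumption 2 includes logistic regression.

Assumption 3 allows arbitrary dependence of the estimates on the data. Under its own hypotheses, Theorem 3 of Liu et al. (2026) gives the displayed bounds for their algorithm, after multiplying $s$ by a constant. The remaining requirement is that the average batch size exceed $s\log p$ in order.

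Write $x_i=X_i/\sqrt p$ and $c_i^*=\psi(\zeta_i)-Y_i$. The basic result places most records in narrow spectral windows.

**Proposition 1 (Localization).** *Suppose Assumptions 1–3 hold, the model is nonlinear, and $\sigma\le p^{-2}$. Fix $J\subset[p]$ of size $m\in[N]$. Let $\Gamma\to0$ be positive and satisfy*

$$\kappa:=\frac{1+N\Gamma}{p\Gamma^2}\to0.\tag{3}$$

*For every $\delta\in(0,1)$ there are a constant $L$ and a sequence $\varepsilon_N\to0$ for which the following holds w.h.p. There are a set $\mathcal G\subset[N]$ with $|\mathcal G|\ge(1-4\delta)N$, closed intervals $I_i$ of length $2\Gamma$, and vectors $y_i$, for $i\in\mathcal G$, such that:*

*(a) no point lies in more than $1+LN\Gamma$ of the intervals, and $I_i\subset g''(\zeta_i)+[-\varepsilon_N,\varepsilon_N]$;*

*(b) $y_i\in\operatorname{span}\{u_a:a\le N,\ \lambda_a\in I_i\}$;*

*(c) each of the following is at most $\varepsilon_N$:*

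$$\|y_i-x_i\|,\qquad|y_i^\top\hat v-c_i^*|,\qquad|\sqrt p\,y_i^\top\check\beta-\zeta_i|,\qquad\sqrt{p/m}\,\|(y_i-x_i)_J\| .$$

Theorems 1–3 likewise assume Assumptions 1–3, a nonlinear model and $\sigma\le p^{-2}$.

**Theorem 1 (Resolution).** *If $k\le N$ and $kp\succ N^2$, the coverage of the spectral $k$-list tends to one in probability.*

When $g''$ is even, the *mirror image* $(-X_i,\,2g'(0)-Y_i)$ has exactly the same loss function as $(X_i,Y_i)$. No summary of the losses can distinguish the two. In logistic regression the mirror image is $(-X_i,1-Y_i)$.

**Theorem 2 (Record reconstruction).** *Suppose $p\succ N^2$, and fix $\varepsilon>0$. W.h.p. there is a permutation $\pi$ such that the output of Step 2 satisfies*

$$\|\hat X_{\pi(i)}-X_i\|\le\varepsilon\|X_i\|,\qquad|\hat Y_{\pi(i)}-Y_i|\le\varepsilon$$

*for at least $(1-\varepsilon)N$ indices $i$. If $g''$ is even, each record may be replaced by its mirror image in this statement.*

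The responses are read from $\mathrm{Inter}$, which is the quantity that the asynchronous decomposition adds to the renewable method.

The difference of two states also has the form (2), so the theorem applies to any run of consecutive batches. In particular, the states before and after a batch of size $n$ expose that batch whenever $s\log p\prec n\prec\sqrt p$. This remains true however long the stream has been running.

**Theorem 3 (Record completion).** *Suppose $\log N\prec m\le N$ and $mp\succ N^2$, and fix $\varepsilon>0$. W.h.p. the output of Step 2′ satisfies $\|\sqrt p\,\hat u_i-X_i\|\le\varepsilon\|X_i\|$ for at least $(1-\varepsilon)N$ indices $i$.*

For example, when $p=N^{3/2}$, any $m\succ\sqrt N$ known covariates suffice to complete a typical record.

### 3.2 Impossibility result

**Theorem 4 (No reconstruction).** *Suppose Assumptions 1–3 hold and $\sigma\ge p^{-A}$ for a constant $A$. Give the observer a $\sigma$-reading of the state, the parameters $\beta^*$ and $\Sigma$, all responses, and $m\ge0$ fixed columns of $X$. If*

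$$\{k+m+\min(b,\log p)\}\,p\prec N^2,\tag{4}$$

*then the coverage of every $k$-list computed from this information tends to zero in probability. If $g''$ is constant, (4) can be replaced by $k+m\prec N$.*

Some limit on precision is necessary, because Assumption 3 allows an estimate to hide data in its remote digits. The exponent $A$ is arbitrary, and all four theorems apply when $\sigma=p^{-2}$.

Together the theorems give two thresholds with no logarithmic loss.

- For boundedly many batches, reconstruction succeeds if $p/N^2\to\infty$ and fails if $p/N^2\to0$.
- If $\log p\prec N^2/p\prec N$, the critical subspace dimension and the critical number of known covariates both have order $N^2/p$. This holds for every number of batches allowed by Assumption 3.

## 4 Discussion

In a nonlinear GLM, the accumulated summary retains individual records while $N\prec\sqrt p$. As the stream grows further, the records merge into groups of about $N^2/p$ with similar weights.

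Theorem 4 is not a general privacy guarantee. When $N<p$, anyone holding a complete candidate vector can test whether it lies in the range of $\mathrm{Hess}$. The proof also uses Gaussian rotation invariance, and independent component analysis may give stronger attacks on other designs.

Several questions remain. For unbounded $b$, our bounds leave open the range $1\lesssim N^2/p\lesssim\min(b,\log p)$. We have not determined the best coverage when $p/N^2$ has a positive finite limit, nor recovered the responses in the setting of Theorem 3. Poisson regression lies outside Assumption 2.

## 5 Proof of Proposition 1

We first fix the expansion points and prove localization with exponentially small failure probability. A union bound then covers the fitted points. Lemmas 1–4 are proved in Section 8.

### 5.1 Discretizing the expansion points

This subsection uses only Assumptions 1–3. Fix $A\ge2$, with $A=2$ outside Section 7, and put $h=p^{-A-4}$. We may assume $1/p\le\rho_N\le1/2$. Write $X=G\Sigma^{1/2}$, where $G$ is standard Gaussian. The event

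$$\mathcal E=\{\|G\|\le3\sqrt p,\ \min_i\|X_i\|^2\ge p/2\}$$

holds w.h.p.

Let $\mathcal M$ be the set of tuples $\gamma=(\gamma_1,\dots,\gamma_b)$ of $s$-sparse vectors in $h\mathbb Z^p$ with $\|\gamma_j-\beta^*\|\le2\rho_N$. Then

$$\log|\mathcal M|\le Cbs\log p=o(N).\tag{5}$$

Consequently, events with failure probability at most $e^{-\alpha N}$ for each $\gamma$ hold simultaneously on $\mathcal M$ w.h.p.

Define $\eta(\gamma),w(\gamma),c(\gamma)$ by using $\gamma$ in (1). Rounding the estimates toward zero gives, w.h.p., a tuple $\tilde\gamma\in\mathcal M$. On $\mathcal E$ we then have $\|\eta\|_\infty\le C\sqrt p$ and $\|\eta(\tilde\gamma)-\eta\|_\infty\le Cph$.

Suppose that we replace the estimates by $\tilde\gamma$, and $\eta$ by any vector within $Cph$ in supremum norm. Since $\psi'(t)=-tg'''(t)$, each $w_i$ and $c_i$ changes by at most $Cp^{3/2}h$. The state therefore changes, in Euclidean norm, by at most

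$$Cp^{5/2}h\le p^{-A-1}.\tag{6}$$

For fixed $\gamma$, each of $\eta(\gamma)-\zeta$ and $X\gamma_b-\zeta$ has independent centered Gaussian coordinates of variance at most $4K\rho_N^2$. A chi-square bound and (5) give, w.h.p.,

$$\|\eta(\tilde\gamma)-\zeta\|+\|X\tilde\gamma_b-\zeta\|\le C\rho_N\sqrt N.\tag{7}$$

Also $|\psi(t+d)-\psi(t)|\le2U|d|+U|t|\min(1,|d|)$, and $\sum_i\zeta_i^4=O_P(N)$. By Cauchy–Schwarz,

$$\|c(\tilde\gamma)-c^*\|=o_P(\sqrt N).\tag{8}$$

### 5.2 Spectral windows

Let $\phi$ be the self-convolution of a smooth even bump supported in $[-1/2,1/2]$, normalized so that $\phi(0)=1$. It is supported in $[-1,1]$. Moreover, $\phi(x)=\int e^{\mathrm itx}\nu(dt)$ for a probability measure $\nu$ with finite first moment.

Given $W$ and a symmetric $N\times N$ matrix $M$, define

$$R(M)=\int e^{\mathrm itM/\Gamma}e^{-\mathrm itW/\Gamma}\,\nu(dt)-I .$$

Its $i$th column is $R_i=\phi((M-w_i)/\Gamma)e_i-e_i$. Let $R_{\mathcal G}$ consist of the columns in $\mathcal G$. The inequality $\|e^{\mathrm itM}-e^{\mathrm itM'}\|\le|t|\|M-M'\|$ gives

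$$\|R(M)\|\le2,\qquad\|R(M)-R(M')\|\le C\Gamma^{-1}\|M-M'\|.\tag{9}$$

The second bound also holds with the Frobenius norm on both sides.

Fix $\gamma\in\mathcal M$, use the weights $w=w(\gamma)$, and take $\mathcal G$ from Lemma 1. Let $\mathcal T$ be the union of $J$ and the supports of $\beta^*,\gamma_1,\dots,\gamma_b$. Then $|\mathcal T|\le2N$.

Let $P$ project onto the orthogonal complement of the columns of $\Sigma$ indexed by $\mathcal T$, and put $Z=XP/\sqrt p$. Since $P\Sigma_{\cdot,\mathcal T}=0$, the matrix $Z$ is independent of $(X_{\cdot,\mathcal T},Y)$. Its rows have covariance $P\Sigma P/p$, and $|\operatorname{tr}(P\Sigma P)-p|\le2KN$. Put

$$M=W^{1/2}XX^\top W^{1/2}/p,\qquad M_0=W^{1/2}ZZ^\top W^{1/2}.$$

The projection $I-P$ has rank at most $2N$. Hence $\|X(I-P)\|^2\le CN$ with probability at least $1-e^{-N}$. On that event, (9) gives

$$\|R(M)-R(M_0)\|\le CN/(p\Gamma)\le C\kappa .$$

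Let $\Theta=(c^*,\ \zeta,\ X_{\cdot,J}/\sqrt m)$, and obtain $\Theta^B$ by setting its rows of norm greater than $B$ to zero. The row norms have bounded fourth moments, because $g''\le U$ makes $Y_i-g'(\zeta_i)$ sub-Gaussian. Thus $\mathbb E\|\Theta-\Theta^B\|_F^2\le CN/B^2$.

Condition on $(X_{\cdot,\mathcal T},Y)$, which determines $w$, $\mathcal G$ and $\Theta$. Apply Lemma 2 to $M_0$ with $Q=W^{1/2}\Theta^B$. By (5), its conclusion and the preceding bounds hold w.h.p. at $\gamma=\tilde\gamma$. We use this tuple from now on.

Letting $B\to\infty$ after $N\to\infty$, and using $\|R\|\le2$, we obtain for $R=R(M)$

$$\|R_{\mathcal G}\|_F+\|R_{\mathcal G}^\top W^{1/2}\Theta\|_F=o_P(\sqrt N).\tag{10}$$

Lemma 1 and (5) also give $|\mathcal G|\ge(1-3\delta)N$ w.h.p.

### 5.3 Returning to the covariates

Put $S=X^\top WX/p$ and $y_i^0=\phi((S-w_i)/\Gamma)x_i$. For any matrix $H$ and function $f$, we have $f(H^\top H)H^\top=H^\top f(HH^\top)$. With $H=W^{1/2}X/\sqrt p$, this gives

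$$(y_i^0-x_i)^\top\theta=w_i^{-1/2}R_i^\top W^{1/2}\,\frac{X\theta}{\sqrt p}\qquad\text{for all }\theta\in\mathbb R^p.\tag{11}$$

Condition (3) implies $N\prec p$. Fact (F1) of Section 8 therefore yields

$$\|XX^\top/p-I\|=o_P(1).\tag{12}$$

Since $w_i\ge1/L$ on $\mathcal G$, it follows that $\sum_{\mathcal G}\|y_i^0-x_i\|^2=o_P(N)$.

Now use (11) with

$$\theta=X^\top c(\tilde\gamma)/\sqrt p,\qquad\theta=\sqrt p\,\tilde\gamma_b,\qquad\theta=\sqrt{p/m}\,e_l\quad(l\in J).$$

By (7), (8) and (12), the vectors $X\theta/\sqrt p$ form the matrix $\Theta$ up to Frobenius error $o_P(\sqrt N)$. Their $i$th coordinates are $x_i^\top\theta$. By (10), the squared errors in part (c) thus sum to $o_P(N)$ over $\mathcal G$, when computed with $y_i^0$ and the rounded state.

Finally, put $I_i=[w_i-\Gamma,w_i+\Gamma]$ and $y_i=\phi((\hat S-w_i)/\Gamma)x_i$. By (6) and $\sigma\le p^{-2}$, we have $\|\hat S-S\|=O_P(p^{-5/2})$. Since $\Gamma\ge p^{-1/2}$ eventually, the Fourier representation of $\phi$ gives $\max_i\|y_i-y_i^0\|=O_P(p^{-2})$.

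The first two vectors $\theta$ have norm $O_P(\sqrt p)$. They differ from $\hat v$ and $\sqrt p\,\check\beta$ by $O_P(1/p)$. So the squared errors in (c) themselves sum to $o_P(N)$. By (7), the same is true of $|w_i-g''(\zeta_i)|^2$.

Deleting the $\lfloor\delta N\rfloor$ indices with the largest total error makes all remaining errors uniformly $o_P(1)$. With Lemma 1, this proves (a) and (c). Since $S$ has rank at most $N$, the eigenvalues of $\hat S$ beyond the first $N$ are $o_P(1)$. They lie below $1/L-\Gamma$ w.h.p., which proves (b). ∎

## 6 Proofs of Theorems 1–3

Throughout, $\delta>0$ is an arbitrarily small constant, and we work on the event of Proposition 1. By (12), $\|x_i\|\to1$ uniformly in $i$.

### 6.1 Proof of Theorem 1

By passing to subsequences, we may assume that $k$ is bounded or tends to infinity.

**Bounded $k$.** Here $p\succ N^2$. Take $\Gamma=(N\sqrt p)^{-1/2}$, so that $N\Gamma\to0$ and (3) holds. By (a), the intervals $I_i$ are eventually disjoint. Each contains one of $\lambda_1,\dots,\lambda_N$, because $y_i\ne0$.

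At least $2|\mathcal G|-N\ge(1-8\delta)N$ intervals therefore contain exactly one of these eigenvalues, say $\lambda_{\pi(i)}$. For those indices, $\pi$ is injective and

$$u_{\pi(i)}=\pm y_i/\|y_i\| .\tag{13}$$

Hence $\mathcal C\ge1-8\delta-o(1)$.

**Diverging $k$.** Choose $k'$ with $1+N^2/p\prec k'\prec k$, and take $\Gamma=k'/N$. Again (3) holds.

An interval that contains eigenvalues from two blocks must contain one of $\lambda_k,\lambda_{2k},\dots$. By (a), at most $(N/k)(1+Lk')=o(N)$ intervals do so. For at least $(1-5\delta)N$ indices, $y_i$ therefore lies in a single subspace $E_{l(i)}$. Hence $\mathcal C\ge1-5\delta-o(1)$. ∎

### 6.2 Proof of Theorem 2

Use the indices in (13), and extend $\pi$ to a permutation. After discarding another $\delta N$ indices, we may assume that $|\zeta_i|+|c_i^*|$ is bounded by a constant. For $u=y_i/\|y_i\|$, Proposition 1 gives, uniformly,

$$\|u-x_i\|\to0,\qquad\sqrt p\,u^\top\check\beta-\zeta_i\to0,\qquad u^\top\hat v-c_i^*\to0,\qquad\lambda_{\pi(i)}-g''(\zeta_i)\to0 .$$

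Since $Y_i=\psi(\zeta_i)-c_i^*$, Step 2 recovers the record if it selects $u$.

If $g''$ is not even, the analytic function $g''(t)-g''(-t)$ has only isolated zeros. W.h.p. it is bounded away from zero at all but $\delta N$ of the points $\zeta_i$. For the remaining indices, Step 2 selects $u$ rather than $-u$.

If $g''$ is even, then $\psi(-t)=2g'(0)-\psi(t)$. Selecting $-u$ therefore recovers the mirror image. ∎

### 6.3 Proof of Theorem 3

The choice in Step 2′ satisfies $1+N^2/p\prec k\prec m$. Define $\Lambda u=\sqrt{p/m}\,u_J$.

Apply the second case of Section 6.1, normalize the vectors $y_i$, and enlarge $\varepsilon_N$. This gives a set $\mathcal G$ of at least $(1-5\delta)N$ indices and unit vectors $y_i\in E_{l(i)}$ with

$$\|y_i-x_i\|\le\varepsilon_N,\qquad\|\Lambda y_i-\Lambda x_i\|\le\varepsilon_N .$$

By optimality, $\|\Lambda\hat u_i-\Lambda x_i\|\le\varepsilon_N$ for $i\in\mathcal G$.

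**Selecting the subspace.** Say that $i$ *fits* $l$ if $\Lambda x_i$ is within $\varepsilon_N$ of $\Lambda E_l$. By Lemma 3, at most $k+o(k)$ indices fit each $l$. So there are at most $N+o(N)$ fitting pairs.

Every $i\in\mathcal G$ fits $l(i)$. At most $6\delta N$ of these indices can therefore fit a second subspace. For all the others, $\hat u_i\in E_{l(i)}$.

**Selecting the vector.** Let $E_l^+$ be spanned by the right singular vectors of $\Lambda|_{E_l}$ with singular values at least $\sqrt{\varepsilon_N}$. Let $E_l^-$ be its orthogonal complement in $E_l$.

If $l(i)=l$, then $\Lambda x_i$ is within $\varepsilon_N+\sqrt{\varepsilon_N}$ of $\Lambda E_l^+$. By Lemma 3, there are at most $\dim E_l^++o(k)$ such indices. Summing over $l$ gives $\sum_l\dim E_l^-\le6\delta N$. By (12),

$$\sum_{i\in\mathcal G}\|P_{E^-_{l(i)}}x_i\|^2\le7\delta N .$$

Discard the at most $7\sqrt\delta N$ indices for which this projection has norm greater than $\delta^{1/4}$.

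For each remaining index, $\|\Lambda(\hat u_i-y_i)\|\le2\varepsilon_N$. Thus the component of $\hat u_i-y_i$ in $E^+_{l(i)}$ has norm at most $2\sqrt{\varepsilon_N}$, and

$$\hat u_i^\top y_i=1+(\hat u_i-y_i)^\top y_i\ge1-2\sqrt{\varepsilon_N}-2(\delta^{1/4}+\varepsilon_N).$$

Since $\|\hat u_i\|\le1$, we conclude that $\|\hat u_i-x_i\|^2\le4\delta^{1/4}+o(1)$. ∎

## 7 Proof of Theorem 4

We may take $A\ge2$. Let $J$ index the known columns, and put $d=k+m+\min(b,\log p)$. Choose integers $D$ with $d\prec D\prec N^2/p$. In the linear case, choose $d\prec D\prec N$ instead. In both cases $D\prec N$.

### 7.1 Reduction to finitely many experiments

We define a finite family of indices $\theta$. Each comes with a subspace $\mathcal L\subset\mathbb R^p$ and a predictor vector $t$.

- If $b\le\log p$, take $\theta=\gamma\in\mathcal M$ and $t=\eta(\gamma)$. Let $\mathcal L$ be spanned by $\beta^*,\gamma_1,\dots,\gamma_b$ and the $e_l$ with $l\in J$.
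- If $b>\log p$, take $\theta=(\gamma,t)$, where $\gamma\in\mathcal M$ and $t\in(h\mathbb Z\cap[-p,p])^N$. Let $\mathcal L$ be spanned by $\beta^*$ and the $e_l$ with $l\in J$.

In either case $\dim\mathcal L\le Cd$, and there are at most $e^{CNd}$ indices. The *$\theta$-state* is $(X^\top WX,X^\top c,\gamma)$, with $w_i=g''(t_i)$ and $c_i=\psi(t_i)-Y_i$.

By (6), w.h.p. rounding gives an index $\tilde\theta$ whose state is within $p^{-A-1}$ of the true state. Conditionally on the data and the estimates, the two readings then have total variation distance at most $1/p$.

Fix $\varepsilon>0$. By (7), the predictor for $\tilde\theta$ satisfies $\|t\|^2\le CN$ w.h.p. Since $g''$ is positive and continuous, there is a constant $L$ such that at most $\varepsilon N/(90K)$ of its weights are below $1/L$. Call this property $\mathcal E_\theta$ when it holds for the index $\theta$.

Let $\mathcal C_\theta$ be the coverage obtained when the observer receives a reading of the $\theta$-state instead of the true state. We have shown that

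$$\mathbb P(\mathcal C\ge\varepsilon)\le o(1)+\sum_\theta\mathbb P(\mathcal C_\theta\ge\varepsilon,\ \mathcal E,\ \mathcal E_\theta).\tag{14}$$

### 7.2 One experiment

Fix $\theta$. Write $G=G_0+ZQ^\top$, where $G_0=GP_{\Sigma^{1/2}\mathcal L}$ and the columns of $Q$ are an orthonormal basis of $(\Sigma^{1/2}\mathcal L)^\perp$.

Condition on $G_0$, $Y$, the reading errors and any randomness of the observer. Then $w$, $c$ and $X_{\cdot,J}$ are fixed, while $Z$ remains standard Gaussian. The observer's information is a function of

$$Z^\top WZ\quad\text{and}\quad Z^\top F,\qquad\text{where }F=(WG_0,\,c)\text{ has rank at most }Cd .$$

Let $B_l$ be an orthonormal basis of the observer's $l$th subspace, padded with zeros to $k$ columns. Put $V_l=K^{-1/2}Q^\top\Sigma^{1/2}B_l$, so that $\|V_l\|\le1$.

On $\mathcal E$ we have $\|Z\|\le3\sqrt p$ and $\|G_0\|_F^2\le Cdp=o(Np)$. If also $\mathcal C_\theta\ge\varepsilon$, then

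$$\frac{\varepsilon Np}2\le\sum_i\max_l\|B_l^\top X_i\|^2\le2K\sum_i\max_l\|V_l^\top Z_i\|^2+o(Np).$$

Each term of the last sum is at most $9p$. On $\mathcal E_\theta$, the terms with $w_i\ge1/L$ therefore sum to at least $\varepsilon Np/(10K)$ for large $N$.

Lemma 4 bounds the probability of this event by $e^{-\alpha ND}$. Since $d\prec D$, the sum in (14) tends to zero. ∎

## 8 Technical lemmas

We use four standard facts.

**(F1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. If $G$ is standard Gaussian with $n$ rows and $\Omega\succeq0$, then

$$\mathbb E\|G\Omega^{1/2}\|\le\sqrt{\operatorname{tr}\Omega}+\sqrt{n\|\Omega\|},\qquad\mathbb E\|G\Omega G^\top-(\operatorname{tr}\Omega)I\|\le C(\sqrt n\|\Omega\|_F+n\|\Omega\|).$$

These are Gaussian concentration, Chevet's inequality, and the Hanson–Wright inequality applied on a net; see Vershynin (2018).

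**(F2)** If $\chi$ has independent uniform signs and $H$ is a fixed matrix, then $\mathbb P(\|H\chi\|>\|H\|_F+\sqrt{2t}\,\|H\|)\le e^{-t}$ (Hsu et al., 2012, Theorem 2.1).

**(F3)** The Hilbert transform of $f\in L^1(\mathbb R)$ exceeds $t$ in absolute value on a set of measure at most $C\|f\|_1/t$. This is Kolmogorov's inequality; see Grafakos (2014).

**(F4)** Let $\Phi$ be a function of independent Haar matrices in $SO(n)$, $n\ge3$, that is $1$-Lipschitz for the Frobenius norm of the tuple. Then $\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-\alpha nt^2}$ with $\alpha$ universal (Meckes, 2019, Theorem 5.17).

**Lemma 1 (Spacing).** *Suppose Assumptions 1–3 hold and the model is nonlinear. For each $\delta\in(0,1)$ there is a constant $L$ with the following property. For large $N$, every $\Gamma>0$ and every $\gamma\in\mathcal M$, the vector $\eta(\gamma)$ determines a set $\mathcal G$ such that:*

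*(i) $w_i(\gamma)\ge1/L$ on $\mathcal G$;*

*(ii) each closed interval of length $2\Gamma$ contains $w_i(\gamma)$ for at most $1+LN\Gamma$ indices $i\in\mathcal G$;*

*(iii) $\mathbb P(|\mathcal G|<(1-3\delta)N)\le e^{-2\delta^2N}$.*

*Proof.* The $\eta_i(\gamma)$ are independent centered Gaussians with standard deviations in $[\tau/2,2\tau]$. The zeros of $g'''$ are isolated. Choose a finite union $\mathcal K$ of compact intervals that avoids them and satisfies $\mathbb P(\eta_i(\gamma)\notin\mathcal K)\le\delta$. Restricted to the event $\eta_i(\gamma)\in\mathcal K$, the law of $w_i(\gamma)$ has density at most a constant $C_\delta$. Choose $L\ge4C_\delta/\delta$ with $g''\ge1/L$ on $\mathcal K$.

Process the indices in order. Accept $i$ into $\mathcal G$ if $\eta_i(\gamma)\in\mathcal K$ and at most $LN\Gamma$ previously accepted weights lie within $2\Gamma$ of $w_i(\gamma)$. Then (i) holds. Considering the last accepted weight in an interval gives (ii).

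At each step, the points having more than $LN\Gamma$ accepted weights within $2\Gamma$ have total measure at most $4/L$. The conditional rejection probability is thus at most $2\delta$. The Azuma–Hoeffding inequality gives (iii). ∎

The next proof applies a weak-type estimate to the Schur complement, a device from localization theory (Aizenman and Warzel, 2015). This is what avoids a logarithmic loss.

**Lemma 2 (Fixed weights).** *Let $Z$ have independent rows $z_i\sim\mathcal N(0,\Omega/p)$, where $\|\Omega\|\le K$, $|\operatorname{tr}\Omega-p|\le2KN$ and $N\le p$. Let $\Gamma\le1$ satisfy (3). Fix $w\in(0,U]^N$, a set $\mathcal G$ satisfying Lemma 1(ii), and a matrix $Q$ with $N$ rows, each of norm at most a constant $B$. Put $M=W^{1/2}ZZ^\top W^{1/2}$ and $R=R(M)$. For every $\varepsilon>0$ there is $\alpha>0$ such that, for large $N$,*

$$\mathbb P\big(\|R_{\mathcal G}\|_F+\|R_{\mathcal G}^\top Q\|_F>\varepsilon\sqrt N\big)\le e^{-\alpha N},$$

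*uniformly in $\Omega,w,\mathcal G,Q$.*

*Proof.* **Expectation.** Put $S_0=Z^\top WZ$ and $S_i=S_0-w_iz_iz_i^\top$. For $0\le i\le N$, define

$$F_i(\omega)=p^{-1}\operatorname{tr}\{\Omega S_i(S_i-\omega)^{-1}\}=\int\frac{\mu_i(d\lambda)}{\lambda-\omega}.$$

Here $\mu_i$ is a positive measure of mass $\operatorname{tr}(\Omega S_i)/p$. In particular, $\mathbb E\mu_0(\mathbb R)\le CN/p$.

Fix $i\ge1$ and $\omega=w_i+\mathrm i\Gamma$. Write $\varrho_i=[(M-\omega)^{-1}]_{ii}$ and $\Psi_i=S_i(S_i-\omega)^{-1}$. The Schur complement formula gives

$$\varrho_i^{-1}=\xi_i-\mathrm i\Gamma,\qquad\xi_i=w_i(\|z_i\|^2-1-z_i^\top\Psi_iz_i).$$

We have $(1-\phi(x))^2\le Cx^2/(1+x^2)$ and $|\varrho_i|\le1/\Gamma$. The spectral theorem therefore gives

$$\|R_i\|^2\le C(1-\Gamma\operatorname{Im}\varrho_i)=C\operatorname{Re}(\xi_i\varrho_i)\le C\min(1,|\xi_i|/\Gamma).\tag{15}$$

The first part of $\xi_i$ satisfies $\mathbb E|\|z_i\|^2-1|\le C(p^{-1/2}+N/p)\le C\Gamma\sqrt\kappa$. Given $S_i$, the quadratic form $z_i^\top\Psi_iz_i$ has mean $F_i(\omega)$ and variance

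$$\frac2{p^2}\|\Omega^{1/2}\Psi_i\Omega^{1/2}\|_F^2\le\frac{2K}p\int\frac{\lambda\,\mu_i(d\lambda)}{|\lambda-\omega|^2}\le\frac{2K\|S_i\|}{p\Gamma}|F_i(\omega)| .$$

Its conditional absolute mean is thus at most $2|F_i(\omega)|+K\|S_i\|/(p\Gamma)$. Also $\mathbb E\|S_i\|\le C$.

The resolvents of $S_0$ and $S_i$ differ by a rank-one matrix of norm at most $2/\Gamma$. Hence $|F_i(\omega)-F_0(\omega)|\le C/(p\Gamma)\le C\kappa\Gamma$. Conditional Jensen's inequality in (15) now yields

$$\mathbb E\|R_i\|^2\le C\sqrt\kappa+C\,\mathbb P\big(|F_0(w_i+\mathrm i\Gamma)|>\Gamma\sqrt\kappa\big).\tag{16}$$

The function $x\mapsto\operatorname{Im}F_0(x+\mathrm i\Gamma)$ has integral $\pi\mu_0(\mathbb R)$. Up to sign, its Hilbert transform is the real part. By (F3) and Markov's inequality,

$$\operatorname{Leb}\{x:|F_0(x+\mathrm i\Gamma)|>t\}\le C\mu_0(\mathbb R)/t .$$

On this line $|F_0'|\le\operatorname{Im}F_0/\Gamma$, so $\log|F_0|$ is $\Gamma^{-1}$-Lipschitz. If $|F_0(w_i+\mathrm i\Gamma)|>t$, it follows that $|F_0(x+\mathrm i\Gamma)|>t/e$ whenever $|x-w_i|\le\Gamma$.

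For $i\in\mathcal G$, these intervals overlap at most $1+LN\Gamma$ times. Consequently,

$$\mathbb E\,\#\{i\in\mathcal G:|F_0(w_i+\mathrm i\Gamma)|>\Gamma\sqrt\kappa\}\le\frac{C(1+LN\Gamma)N}{p\Gamma^2\sqrt\kappa}\le CN\sqrt\kappa .$$

With (16), this proves $\mathbb E\|R_{\mathcal G}\|_F^2=o(N)$.

**Concentration.** Write $Z=G\Omega^{1/2}/\sqrt p$. The event $\|G\|\le3\sqrt p$ fails with probability at most $e^{-p/2}$. On this event, (9) shows that $\|R_{\mathcal G}\|_F$ is Lipschitz in $G$ with constant $C/(\sqrt p\,\Gamma)\le C\sqrt\kappa$.

Extend this function to all $G$ with the same Lipschitz constant. By Markov's inequality, the extension has median $o(\sqrt N)$. Fact (F1) then gives $\mathbb P(\|R_{\mathcal G}\|_F>\varepsilon'\sqrt N)\le e^{-\alpha N}$ for every fixed $\varepsilon'>0$.

**Random signs.** Multiplying the rows of $Z$ by independent signs $\chi_i$ preserves its law and conjugates $R$ by $\operatorname{diag}(\chi)$. Thus $\|R_{\mathcal G}^\top Q\|_F$ has the law of $\|R_{\mathcal G}^\top\operatorname{diag}(\chi)Q\|_F$.

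The linear map $\chi\mapsto R_{\mathcal G}^\top\operatorname{diag}(\chi)Q$ has operator norm at most $2B$ and Frobenius norm at most $B\|R_{\mathcal G}\|_F$. Apply (F2) conditionally on $Z$, with $t$ a small multiple of $N$, and choose $\varepsilon'$ small. ∎

**Lemma 3 (Known covariates).** *Suppose Assumption 1 holds and $k+\log N\prec m=|J|$. Put $\bar x_i=X_{i,J}/\sqrt m$. W.h.p., $\max_i|\|\bar x_i\|-1|=o(1)$ and*

$$\sum_{i\in H}\|P_V\bar x_i\|^2\le\dim V+o(k),$$

*uniformly over sets $H\subset[N]$ with $|H|\le2k$ and subspaces $V\subset\mathbb R^m$ with $\dim V\le k$. In particular, at most $\dim V+o(k)$ of the $\bar x_i$ lie within distance $o(1)$ of such a $V$.*

*Proof.* The first assertion follows from Gaussian concentration and a union bound.

For fixed $H$ and $r\le k$, consider $\sup_{\dim V=r}(\sum_{i\in H}\|P_V\bar x_i\|^2)^{1/2}$. By (F1), its mean is at most $\sqrt r\,(1+\sqrt{2Kk/m})$. It is $\sqrt{K/m}$-Lipschitz in the underlying standard Gaussian entries. There are at most $(k+1)(N+1)^{2k}$ pairs $(H,r)$. So w.h.p. all upward deviations are at most $C\sqrt{k\log N/m}=o(\sqrt k)$, which proves the display.

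For the last assertion, take $H$ to be the set of nearby points, or $2k$ of them if there are more. ∎

For equal weights, the transformation below is the random orthogonal masking of Ting et al. (2008). We apply it within groups of similar weights and bound the resulting change in the distribution.

**Lemma 4 (Local mixing).** *Let $Z$ be an $N\times q$ standard Gaussian matrix with rows $Z_i^\top$, where $q\le p$. Fix $w\in(0,U]^N$ and a matrix $F$ with $N$ rows and rank at most $r$. Suppose $k+r\prec D\prec N$, and that either $Dp\prec N^2$ or all weights are equal. Let $V_1,\dots,V_{\lceil N/k\rceil}\in\mathbb R^{q\times k}$ be functions of $(Z^\top WZ,Z^\top F)$ with $\|V_l\|\le1$. For constants $\varepsilon,L>0$, define*

$$\mathcal A=\Big\{Z:\ \|Z\|\le3\sqrt p,\ \sum_{i:\,w_i\ge1/L}\max_l\|V_l^\top Z_i\|^2\ge\varepsilon Np\Big\}.$$

*Then $\mathbb P(Z\in\mathcal A)\le e^{-\alpha ND}$ for large $N$, uniformly in $w$, $F$ and the functions $V_l$.*

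*Proof.* **A transformation that preserves the observation.** We may assume $\varepsilon<1$ and $UL>1$. Put $\delta=\varepsilon/56$. Let $\Delta=D\log(UL)/(\delta N)$, or $\Delta=0$ if the weights are equal. In both cases $\Delta\to0$.

Sort the indices with $w_i\ge1/L$ by weight and cut them into consecutive groups of size $D$. Drop the remainder and every group whose largest and smallest weights have ratio greater than $e^\Delta$. The logarithms of these ratios sum to at most $\log(UL)$. Hence at most $2\delta N$ indices are dropped.

For each retained group $H$, let $\Pi_H$ project onto an $r$-dimensional subspace of $\mathbb R^H$ containing the columns of $W_H^{-1/2}F_H$. Independently for each $H$, choose a Haar rotation $O_H$ that fixes this subspace pointwise. Let $O$ have these diagonal blocks and equal the identity elsewhere.

Put $T=W^{-1/2}OW^{1/2}$. Its singular values lie in $[e^{-\Delta/2},e^{\Delta/2}]$, and

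$$(TZ)^\top W(TZ)=Z^\top WZ,\qquad(TZ)^\top F=Z^\top F .$$

The matrices $V_l$ are therefore the same for $Z$ and $TZ$.

**The transformed records are not covered.** We claim that, for every fixed $Z$,

$$\mathbb P_O(TZ\in\mathcal A)\le e^{-\alpha ND}.\tag{17}$$

The probability is zero unless $\|Z\|\le4\sqrt p$, which we now assume. Put

$$\Xi_{H,l}=\big(p\min_{i\in H}w_i\big)^{-1/2}W_H^{1/2}Z_HV_l .$$

Then $\|\Xi_{H,l}\|\le5$ and $\sum_{H,l}\|\Xi_{H,l}\|_F^2\le25k\lceil N/k\rceil\le50N$. For $i\in H$ and $o_i=O_H^\top e_i$,

$$\|V_l^\top(TZ)_i\|^2\le p\,\|\Xi_{H,l}^\top o_i\|^2 .$$

Call $l$ *active* for $H$ if $\|\Xi_{H,l}\|_F^2>\delta$. There are at most $50N/\delta$ active pairs. Set aside the groups with more than $50D/\delta^2$ active indices; they contain at most $\delta N$ records. Over the other groups, define

$$\Phi(O)^2=\sum_H\sum_{i\in H}\max_{l\text{ active for }H}\|\Xi_{H,l}^\top o_i\|^2,$$

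where an empty maximum is zero.

Suppose $TZ\in\mathcal A$. Each record that was dropped or set aside contributes at most $9p$ to the sum defining $\mathcal A$. An inactive index contributes at most $\delta p$ per record. Thus $\Phi^2\ge(\varepsilon-28\delta)N=\varepsilon N/2$.

The vector $o_i-\Pi_He_i$ is uniform on a sphere of radius at most one in dimension $D-r$. Each $\Xi_{H,l}$ has rank at most $k$, so $\mathbb E\|\Xi_{H,l}^\top(o_i-\Pi_He_i)\|^2\le Ck/D$. Fact (F4) and a union bound over the active indices give

$$\mathbb E\max_{l\text{ active}}\|\Xi_{H,l}^\top o_i\|^2\le C\|\Pi_He_i\|^2+C(k+\log D)/D .$$

Since $\sum_{i\in H}\|\Pi_He_i\|^2=r$, we obtain $\mathbb E\Phi^2\le CN(r+k+\log D)/D=o(N)$. The function $\Phi$ is $5$-Lipschitz, so (F4) proves (17).

**Change of measure.** Fix $O$. The columns of $TZ$ are independent $\mathcal N(0,TT^\top)$ vectors. Let $v_1,\dots,v_N\in[e^{-\Delta},e^\Delta]$ be the eigenvalues of $TT^\top$. Cauchy–Schwarz and a Gaussian integral give

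$$\mathbb P(Z\in\mathcal A)^2\le\mathbb P_Z(TZ\in\mathcal A)\prod_{a=1}^N\{1-(1-v_a^{-1})^2\}^{-q/2}\le\mathbb P_Z(TZ\in\mathcal A)\,e^{CNp\Delta^2}.$$

Either $\Delta=0$, or $Np\Delta^2\le CND\cdot Dp/N^2=o(ND)$. Averaging over $O$ and applying (17) completes the proof. ∎
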